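# A Sharp Lower Bound and a Converse for Batch Sequential Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyamada et al. (2024) showed that Sequential Halving (SH) on $n$ arms can be run in $4\lceil\log_2 n\rceil$ fixed-size batches with no change in its output. We study how far any algorithm can improve on this. We construct Bernoulli problems on which SH succeeds with probability $1-o(1)$, whereas every algorithm with $(\log_2 n)/k$ batches and $c$ times the budget succeeds with probability at most $ck/(2^k-1)+o(1)$. The resulting budget factor $(2^k-1)/k$ is attained for every integer $k$. We also prove a converse to their theorem: for a given batch size and batch budget, the simple regret of SH can be matched on all instances only if the output of SH can be reproduced exactly. Finally, we determine to first order how many batches are needed to reproduce that output with high probability.

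## 1 Introduction

We consider fixed-budget pure exploration in stochastic multi-armed bandits when the pulls are made in batches. Large batches make good use of parallel hardware, but they leave fewer occasions to react to the data. The question is how few batches suffice to keep the performance of a good sequential algorithm.

Our benchmark is *Sequential Halving* (SH; Karnin et al., 2013). Koyamada et al. (2024) introduced *Advance-first Sequential Halving* (ASH), which uses $B$ batches of size $b$. They proved that if $B\ge4\lceil\log_2n\rceil$, then ASH is *algorithmically equivalent* to SH with budget $bB$: the two return the same arm on every reward matrix. Their discussion of tightness concerns ASH only. Equivalence also appears to be much stronger than their goal, which is to avoid a loss in simple regret. This leaves open whether a different algorithm could perform as well with far fewer batches.

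We give two lower bounds, both valid for all randomized algorithms.

- **The price of fewer batches (Section 4).** Keeping the success probability of SH with $(\log_2n)/k$ batches requires $(2^k-1)/k-o(1)$ times its budget. At the same budget, $(1-o(1))\log_2n$ batches are therefore necessary. For example, with half as many batches as SH has rounds, the success probability can fall from $1-o(1)$ to at most $2/3+o(1)$. The closest earlier bound we know is $\Omega(\log n/\log\log n)$ batches (Tao et al., 2019).
- **Equivalence is necessary (Section 5).** An algorithm with the budget of SH that never has larger simple regret must copy SH, in both its pull counts and its answer, on all rewards in a small interval. Rescaling then turns it into an equivalent algorithm.

Section 3 gives the algorithms that show the first bound to be sharp.

## 2 Preliminary

**Pure exploration problem.** An instance $\nu$ assigns to each arm $j\in[n]$ a distribution $\nu_j$ on $[0,1]$ with mean $\mu_j$, where $n\ge2$. The $i$-th pull of arm $j$ reveals the entry $X_{j,i}$ of a *reward matrix* $X$. Under $\nu$, the entries are independent and $X_{j,i}\sim\nu_j$. An algorithm may use an independent random seed. If it returns arm $\hat\jmath$, its simple regret is $\mathbb E[\max_j\mu_j-\mu_{\hat\jmath}]$.

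A *$(B,T')$-algorithm* makes at most $T'$ pulls in at most $B$ batches on every matrix. It chooses each batch, including its size, from the seed and the rewards of earlier batches. It has *batch size $b$* if every batch contains exactly $b$ pulls. We call an algorithm *equivalent to SH* if, on every matrix, it returns the arm of SH with probability one.

**Sequential Halving.** Let $R=\lceil\log_2n\rceil$, let $T\ge nR$ be the budget, and let $W=T/R$. SH starts from $S_0=[n]$. Write $x_r=|S_r|$. In round $r=0,\dots,R-1$, each arm of $S_r$ receives $J_r=\lfloor W/x_r\rfloor$ pulls, which brings its count to $N_r=J_0+\dots+J_r$. Its *score* is the sum of these $N_r$ rewards. The $\lceil x_r/2\rceil$ arms with the highest scores form $S_{r+1}$, with ties going to the smaller index. SH returns the arm in $S_R$.

As in Koyamada et al. (2024), we assume that the two finalists share any leftover budget equally, and we include it in $J_{R-1}$. Thus SH reads exactly $T$ entries.

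In the *dyadic case*, $n=2^R$ and $W=nJ$ for a positive integer $J$. Then

$$
J_r=2^rJ,\qquad N_r=(2^{r+1}-1)J,\qquad x_{r+1}=\frac{nJ}{J+N_r}. \tag{1}
$$

## 3 Speculative Sequential Halving Algorithms

This section treats the dyadic case. Both algorithms below make some pulls that SH turns out not to need. Let $\phi:[0,\infty)\to[0,\infty)$ equal $2^k-1$ at each integer $k$ and be linear between consecutive integers. It is increasing and convex, and $\phi(k)=k$ on $[0,1]$.

### 3.1 Looking ahead by whole rounds

Let $k$ be a positive integer. Once $S_r$ is known, a single batch can take all its arms through the next $k$ rounds. This costs at most $x_rJ_r(2^k-1)=\phi(k)W$ pulls, after which those rounds can be replayed from the data. The algorithm is equivalent to SH and uses $\lceil R/k\rceil$ batches. When $k$ divides $R$, its budget is exactly $T(2^k-1)/k$.

### 3.2 Looking ahead in random order

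For other batch sizes, a batch has to end in the middle of a round. We process the arms in random order, so that the finished arms form a representative sample, and we promote slightly more than the better half of them.

**Algorithm 1.** The inputs are a real number $k\ge1/4$, a batch size $b\ge\phi(k)W$, and an integer $\ell\ge27$.

1. Draw independent uniform labels $U_j\in(0,1]$ and set the clock to $\tau=0$.
2. While $r:=\lfloor\tau\rfloor\le R-\ell$:
   - Set $\theta=\tau-r$, $\gamma_r=x_r^{-1/4}$ and $g=k-12\gamma_r$.
   - Compute $S_r$ and let $D=\{j\in S_r:U_j\le\theta\}$.
   - Let $D^*$ be the best $\min\{|D|,\lfloor(\theta+\gamma_r)x_{r+1}\rfloor\}$ arms of $D$, ranked as in round $r$ of SH.
   - In one batch, bring each $j\in(S_r\setminus D)\cup D^*$ up to at least $N_{r'}$ pulls for every round $r'$ with $r'+U_j\le\tau+g$.
   - Increase $\tau$ by $g$.
3. Complete the remaining rounds one at a time and return the winner.

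Short batches are padded with arbitrary pulls. If a batch would exceed $b$ pulls, or a required reward is missing, the algorithm stops and returns arm 1.

**Theorem 1.** *Let $0<\delta<1$ and $\ell=\max\{27,\lceil2\log_2\ln(8/\delta)\rceil\}$. Algorithm 1 uses at most $R/k+4\ell$ batches. On every reward matrix, it returns the arm of SH with probability at least $1-\delta$.*

The proof is in Appendix A.

## 4 Lower Bound on the Batch Budget

This section shows that the cost of looking ahead cannot be avoided.

**Theorem 2.** *Consider the dyadic case. Let $\epsilon\in\{\frac12,\frac14,\dots\}$ satisfy $L:=\log_2(\epsilon^3n)\ge1$, and write*

$$
p(v)=\frac{e^{\epsilon}}{1-\epsilon}\left(\frac{T'}{WBv}+\epsilon^3\right).
$$

*There is $\eta=O(\epsilon^{-6}e^{-1/(6\epsilon)})$, depending only on $\epsilon$, for which the following hold.*

*(a) There is a distribution over Bernoulli instances in which one arm is better than all others by at least $1/(2W)$. On average over it, SH has error probability at most $\eta$ and simple regret at most $\eta/W$, while every $(B,T')$-algorithm returns the best arm with probability at most $p(2^{L/B}-1)$.*

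*(b) There is a distribution over $\{0,1\}$-valued matrices on which every $(B,T')$-algorithm returns the arm of SH with probability at most $p(\phi(L/B))+\eta$.*

**Proof sketch.** By (1), SH keeps a fraction $J/(J+N)$ of the arms after $N$ pulls. We plant an arm that always pays 1. We choose the other means so that a slightly smaller fraction of the arms show only ones in their first $N$ pulls. SH then has just enough room to keep the planted arm. A batch that raises the count of an arm from $a$ to $a'$ must do so for the arms that look identical to it, at a total cost of about $W(\frac{J+a'}{J+a}-1)$. The ratios $\frac{J+a'}{J+a}$ must multiply to about $n$, so $B$ batches cost about $WB(n^{1/B}-1)$ at least.

*Proof.* **(a)** Set $K=\epsilon^{-2}$ and $h=(1-\epsilon)J$. A uniformly random arm $j^*$ has mean 1. Every other arm independently has mean $e^{-K/W}U^{1/h}$, with $U$ uniform on $(0,1)$. All gaps are at least $1-e^{-1/W}\ge1/(2W)$. The first $N$ rewards of an arm $j\ne j^*$ are all ones with probability

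$$
s(N)=e^{-KN/W}\,\frac{h}{h+N}. \tag{2}
$$

The claims about SH are Lemma 1 below.

For the lower bound, we apply Lemma 2 with $M=(2^L-1)J$. Since $M\le\epsilon^3W$, we have $KM/W\le\epsilon$. With $\lambda=(1-\epsilon)e^{-\epsilon}$, this gives

$$
s(N)\ge\frac{\lambda J}{J+N}\qquad(0\le N\le M). \tag{3}
$$

For $0=a_0\le\dots\le a_B=M$, the ratios $(J+a_t)/(J+a_{t-1})$ have product $2^L$. By (3) and the AM–GM inequality,

$$
\sum_{t=1}^Bs(a_{t-1})(a_t-a_{t-1})\ \ge\ \lambda J\sum_{t=1}^B\left(\frac{J+a_t}{J+a_{t-1}}-1\right)\ \ge\ \lambda JB(2^{L/B}-1). \tag{4}
$$

Also $ns(M)\ge\lambda n2^{-L}=\lambda\epsilon^{-3}$. As $nJ=W$, Lemma 2 gives the bound $p(2^{L/B}-1)$.

**(b)** Call the numbers $(2^i-1)J$, for $i\ge0$, *checkpoints*. Draw a matrix as in (a). In every row other than $j^*$, find the first checkpoint at or after the first zero. Put ones before that position and zeros from it onwards.

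This does not change whether a row begins with $N_r$ ones. By Lemma 1, SH still returns $j^*$ with probability at least $1-\eta$. A modified row begins with $N$ ones with probability $\tilde s(N)=s(N^-)$, where $N^-$ is the largest checkpoint not exceeding $N$.

Summation by parts gives

$$
\sum_{t=1}^B\tilde s(a_{t-1})(a_t-a_{t-1})=M\tilde s(a_{B-1})+\sum_{t=1}^{B-1}a_t\bigl(\tilde s(a_{t-1})-\tilde s(a_t)\bigr).
$$

Replacing each $a_t$ by $a_t^-$ preserves the endpoints and the values of $\tilde s$, so it cannot increase this sum. After the replacement, the ratios in (4) equal $2^{k_t}$ for nonnegative integers $k_t$ with sum $L$. By (3) and convexity, the sum is at least

$$
\lambda J\sum_t\phi(k_t)\ge\lambda JB\,\phi(L/B).
$$

Lemma 2 now bounds the probability of returning $j^*$ by $p(\phi(L/B))$. $\square$

**Lemma 1.** *In the construction of part (a), let $Z_r$ count the arms $j\ne j^*$ whose first $N_r$ rewards are all ones. SH returns $j^*$ whenever $Z_r<x_{r+1}$ for all $r<R$. This event fails with probability at most $\eta$, and the average simple regret of SH is at most $\eta/W$.*

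**Lemma 2.** *Let a uniformly random row $j^*$ consist of ones. Let the other rows be independent with a common law, under which the first $N$ entries are all ones with probability $s(N)>0$. For an integer $M\ge1$, let $C$ be the minimum of $\sum_{t=1}^Bs(a_{t-1})(a_t-a_{t-1})$ over integers $0=a_0\le\dots\le a_B=M$. Then every $(B,T')$-algorithm returns $j^*$ with probability at most*

$$
\frac{T'}{nC}+\frac1{ns(M)}.
$$

The proofs are in Appendices B and C.

**Corollary 1.** *Fix $k\ge1$ and $c>0$, and let $n\to\infty$ in the dyadic case, with arbitrary $J$. For every algorithm with at most $R/k$ batches and $cT$ pulls, there is a Bernoulli instance on which SH succeeds with probability $1-o(1)$ and the algorithm succeeds with probability at most*

$$
\frac{ck}{2^k-1}+o(1).
$$

*If $c<(2^k-1)/k$, the simple regret of SH on this instance is $o(1)$ times that of the algorithm.*

*Proof.* Take $B=\lfloor R/k\rfloor$ and $\epsilon=2^{-\lceil\log_2R\rceil}$. Then $\eta\to0$, $L/B\to k$ and $p(2^{L/B}-1)\to ck/(2^k-1)$.

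By Markov's inequality, outside a set of instances of measure at most $2\sqrt\eta$, SH has error probability at most $\sqrt\eta$ and simple regret at most $\sqrt\eta/W$. On one of the remaining instances, the algorithm succeeds with probability at most $p(2^{L/B}-1)/(1-2\sqrt\eta)$. Each of its errors costs at least $1/(2W)$. $\square$

**Remark 1.** For every integer $k$, Section 3.1 attains the factor $c=(2^k-1)/k$ on all instances. Corollary 1 is therefore sharp in $c$.

**Remark 2.** Fix $\beta\ge1/4$ and let $b=\lceil\beta W\rceil$. By Theorems 1 and 2(b), the number of batches needed to reproduce SH with probability $1-o(1)$ on every matrix is $(1+o(1))\log_2n/\phi^{-1}(\beta)$.

**Remark 3.** The factor $c\ge1$ may grow with $n$. For a small fixed $\epsilon$, success probability $2/3$ in Theorem 2(a) forces $B(2^{L/B}-1)=O(cR)$. Hence $B=\Omega(\log n/\log(2c))$.

## 5 Necessity of Algorithmic Equivalence

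We now allow arbitrary $n$ and $T$ and ask for no loss at all. An algorithm is *free of degradation* if it makes at most $T$ pulls and its simple regret is at most that of SH on every instance with finitely supported rewards. It need not be batched. Write $\mathcal I(\sigma)=[\frac12-\sigma,\frac12+\sigma]$.

**Theorem 3.** *Let $A$ be free of degradation, and let $\rho=1/(20T^2)$. On every matrix with entries in $\mathcal I(\rho)$, with probability one, $A$ pulls each arm exactly as often as SH does and returns the same arm.*

**Proof sketch.** When the rewards are close together, one outlying reward among the $T$ that SH reads can overturn its answer. We insert such outliers twice. The first insertion shows that $A$ and SH have the same output distribution. The second shows that $A$ collects the data of a run of SH, up to the order of the rewards within each arm. Finally, we make all unread rewards minimal, so that reordering cannot help an eliminated arm.

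*Proof.* Let $\sigma=1/(10T)$, so that $2T\sigma=1/5$ and $2T\rho=\sigma$.

**Step 1: equal output distributions.** Let $\nu$ be finitely supported in $\mathcal I(\sigma)$, and fix an arm $w$. Define

$$
\nu_j'=\tfrac1{10}\nu_j+\tfrac9{10}\delta_{\xi_j},
$$

where the atom $\xi_j$ makes the mean equal to $1/4$ for $j=w$ and to $3/4$ otherwise. Since $|\mu_j-\frac12|\le\frac1{10}$, we have $\xi_w\in[0,\frac3{10}]$ and $\xi_j\in[\frac7{10},1]$ for $j\ne w$. On $\nu'$, the simple regret of any algorithm is half its probability of returning $w$.

A matrix from $\nu'$ is obtained from a matrix from $\nu$ by replacing each entry independently with probability $9/10$. If no entry that $A$ reads is replaced, its run is unchanged. Hence

$$
10^{-T}\,\mathbb P_\nu(A=w)\ \le\ \mathbb P_{\nu'}(A=w)\ \le\ \mathbb P_{\nu'}(\mathrm{SH}=w)\ =\ 10^{-T}\,\mathbb P_\nu(\mathrm{SH}=w).
$$

The middle step is the hypothesis on $A$, and the last is Lemma 3 below. Both output distributions sum to one, so

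$$
\mathbb P_\nu(A=w)=\mathbb P_\nu(\mathrm{SH}=w)\quad\text{for all }w. \tag{5}
$$

**Step 2: equal data up to order.** Fix $w$ and a finite set $V\subset\mathcal I(\rho)$. For small positive numbers $y=(y_{j,v})$, let arm $j$ pay $v\in V$ with probability $y_{j,v}$. With the remaining probability it pays an outlier, namely $\frac12-\sigma$ if $j=w$ and $\frac12+\sigma$ otherwise. Identity (5) applies to this instance.

A *record* lists the arms pulled, the rewards seen and the output. There are finitely many records. Suppose that in a given record, arm $j$ shows the value $v$ exactly $m_{j,v}$ times and shows $d_j$ outliers. The probability of the record is

$$
\kappa\prod_{j,v}y_{j,v}^{m_{j,v}}\prod_j\Bigl(1-\sum_vy_{j,v}\Bigr)^{d_j}.
$$

Here $\kappa\ge0$ is the probability, over the seed, that the algorithm makes the listed choices when shown the listed rewards. It does not depend on $y$.

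By Lemma 3, a record of SH with output $w$ contains no outliers. So $\mathbb P(\mathrm{SH}=w)$ is a homogeneous polynomial of degree $T$ in $y$. Replace $y$ by $ty$ and let $t\downarrow0$. By (5), $\mathbb P(A=w)=O(t^T)$.

All terms are nonnegative, so every record of $A$ with output $w$ and $\kappa>0$ has $\sum_{j,v} m_{j,v}\ge T$. As $A$ makes at most $T$ pulls, equality holds and all $d_j$ vanish. Comparing coefficients in (5), the counts $(m_{j,v})$ of such a record also occur in a record of SH with output $w$.

Taking $V$ to be the set of values in the first $T$ columns of a matrix, we obtain the following.

> $(*)$ On any matrix with entries in $\mathcal I(\rho)$, with probability one, there is a run of SH that returns the same arm as $A$ and sees the same multiset of rewards from each arm.

**Step 3: equal runs.** Let $X$ have entries in $\mathcal I(\rho)$, and let $S_r$ be the sets of SH on $X$. Obtain $Y$ by changing every entry that SH does not read to $\frac12-\rho$. Run $A$ on $Y$, and let $S_r'$ be the sets in the run of SH given by $(*)$. We claim that $S_r'=S_r$ for all $r\le R$.

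Otherwise there is $r$ with $S_r'=S_r$ and $S_{r+1}'\ne S_{r+1}$. The last two sets have the same size, so we can pick $i\in S_{r+1}'\setminus S_{r+1}$ and $j\in S_{r+1}\setminus S_{r+1}'$. We compare their scores in round $r$.

- The primed run eliminates $j$ in round $r$, so $A$ read exactly the first $N_r$ entries of row $j$. These agree with $X$. Thus $j$ has the same score in both runs.
- The run on $X$ eliminates $i$ in round $r$, so in $Y$ all entries of row $i$ after the first $N_r$ are minimal. The primed score of $i$ is a sum of $N_r$ entries of that row. It is therefore at most the score of $i$ on $X$.

Arm $j$ ranks above arm $i$ on $X$, so it also does in the primed run. This contradicts the choice of $i$ and $j$ and proves the claim.

Hence, on $Y$, algorithm $A$ has the pull counts and the output that SH has on $X$. It reads only entries on which $X$ and $Y$ agree, so with the same seed it behaves identically on $X$. $\square$

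**Lemma 3.** *Let $\sigma>0$, let $X$ have entries in $\mathcal I(\sigma)$, and let $w$ be an arm. Obtain $Y$ by replacing some entries, using values at most $\frac12-2T\sigma$ in row $w$ and values at least $\frac12+2T\sigma$ in the other rows. Then SH returns $w$ on $Y$ if and only if it returns $w$ on $X$ and no entry that it reads on $X$ was replaced.*

The proof is in Appendix D.

**Corollary 2.**

1. *Let $T=bB$. An algorithm with $B$ batches of size $b$ that is free of degradation exists if and only if one that is equivalent to SH exists.*
2. *An algorithm that is free of degradation needs at least $\lceil\log_2n\rceil$ batches, whatever their sizes.*
3. *In the dyadic case, let $T=bB$, where $R<B<2R$ and $B$ does not divide $nR$. Then no algorithm with $B$ batches of size $b$ is free of degradation. This covers $B=2R-1$ for all $R\ge2$.*

*Proof.* (1) Equivalence gives equal simple regret. Conversely, let $A$ be free of degradation, and show it $\frac12+\rho(v-\frac12)$ in place of each reward $v$. This map does not change the decisions of SH, so Theorem 3 gives equivalence.

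(2) Run $A$ on the matrix whose entries all equal $\frac12$, and fix a sequence of batches that has positive probability. Suppose a batch takes arm $i$ from fewer than $N_r$ pulls to more than $N_r$ pulls. Lower $X_{i,N_r}$ to $\frac12-\rho$. This entry is unread when the batch is chosen, so $A$ still chooses that batch with positive probability. But SH now pulls $i$ at most $N_r$ times, contradicting Theorem 3. The count of the winner must therefore equal each of $N_0<\dots<N_{R-1}$ at the end of some batch.

(3) Here $2b>W$, and $b/J=nR/B$ is not an integer. Continue with the run from (2). Its first batch gives every arm at most $J$ pulls. Let $F$ be the set of arms that receive exactly $J$, so that $J|F|<b$. In the second batch, only arms of $F$ can go beyond $J$ pulls, and they can reach at most $N_1=3J$.

Raise the unread entry $X_{j,J}$ to $\frac12+\rho$ for every $j\notin F$. This does not affect the choice of the first two batches, and $S_1$ now contains exactly $\max\{|F|-n/2,0\}$ arms of $F$. By Theorem 3,

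$$
2b\le W+2J\max\{|F|-n/2,\,0\}=\max\{2J|F|,\,W\}<2b,
$$

a contradiction. $\square$

**Remark 4.** Some restriction on the entries is needed in Theorem 3. With two arms and a large budget, a long run of ones from one arm and zeros from the other settles the answer of SH early. An algorithm may then stop.

**Remark 5.** The proof of Theorem 3 uses only that SH eliminates arms by cumulative score on a fixed schedule. It applies equally to uniform allocation and to Successive Rejects (Audibert et al., 2010), with $T$ the number of pulls they make.

### 5.1 Discussion on the conditions

The table collects the conclusions for the dyadic case with $T=bB$.

| Batch budget | Conclusion |
|---|---|
| $B\le R/k$, with $k>1$ fixed | Success can fall from $1-o(1)$ to at most $k/(2^k-1)+o(1)$, for every algorithm. |
| $B<R$ | Every algorithm has larger simple regret than SH on some instance. |
| $B=R$ | One round per batch is equivalent to SH. |
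| $R<B<2R$ and $B\nmid nR$ | Every algorithm has larger simple regret than SH on some instance. |
| $R\le B\le4R$ | $O(\log\log(8/\delta))$ extra batches reproduce SH with probability at least $1-\delta$. |
| $B\ge4R$ | ASH is equivalent to SH (Koyamada et al., 2024). |

Thus a condition of the form $B\ge\alpha\log_2n$ cannot guarantee freedom from degradation when $\alpha<2$, whatever the algorithm. If a vanishing probability of disagreement and $o(T)$ extra pulls are tolerated, the threshold in the dyadic case is exactly $\alpha=1$.

## 6 Related Work

**Sequential Halving.** Jun et al. (2016) studied a fixed-size batch version of SH experimentally, and Koyamada et al. (2024) proved the equivalence theorem for ASH. The asynchronous method of Li et al. (2020) promotes the top fraction of the arms that have finished so far. Algorithm 1 uses the same kind of promotion. Its safety margin follows the idea of bracketing a median with a random sample (Floyd and Rivest, 1975).

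**Lower bounds for batched bandits.** Agarwal et al. (2017) proved an $\Omega(\log^*n)$ round bound for attaining the worst-case sample complexity. The result closest to Theorem 2 is that of Tao et al. (2019). When pulls are non-adaptive within a round, they show that staying within a factor $c\le n^{0.2}$ of the best sequential algorithm takes $\Omega(\log n/(\log\log n+\log c))$ rounds in expectation. Their means are also drawn independently across many scales, but lie near $1/2$. Our construction has means approaching 1 and assumes a hard cap on the number of batches. In that setting it removes the $\log\log n$ term and identifies the leading constant against SH.

Karpov and Zhang (2020) study batched coarse ranking, and Tuynman and Degenne (2025) give instance-dependent batch bounds at fixed confidence. Geometric batch grids are standard (Perchet et al., 2016; Gao et al., 2019). Runs of successes under a prior on Bernoulli means are central to the infinitely many-armed problem of Berry et al. (1997).

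**Admissibility.** Wang et al. (2024) and Imbens et al. (2025) ask whether uniform allocation can be dominated in error exponent within a parametric family. Theorem 3 instead concerns finite budgets and all finitely supported rewards, and it determines the pulls of any dominating algorithm. Step 1 adapts the device of adding an atom to move a mean (Bahadur and Savage, 1956). Step 2 is in the spirit of the polynomial arguments for sequential sampling plans of Girshick et al. (1946).

## 7 Limitation and Future Work

Theorems 1 and 2 are stated for the dyadic case. Their lower-order terms are large, and we report no experiments. For non-integer $k>1$, the factor $\phi(k)$ is optimal for reproducing SH, but we prove only $2^k-1$ for matching its success probability.

The best arm in Theorem 2 is noiseless. We make no claim for Gaussian rewards, where the trade-off may differ.

The loss established by Corollary 2 may be extremely small. Theorem 1 shows that a few extra batches make it negligible when $R\le B\le4R$. Finally, our results concern SH with cumulative scores, as in Koyamada et al. (2024), and not the variant that discards its samples after each round.

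## 8 Conclusion

The logarithmic batch budget of ASH cannot be improved in order by any algorithm, even with a constant-factor increase in pulls. At equal budgets, $(1-o(1))\log_2n$ batches are needed just to keep the success probability of SH. Dividing this number by an integer $k$ multiplies the required budget by $(2^k-1)/k$. If no loss in simple regret is tolerated, the feasible batch sizes and batch budgets are exactly those for which algorithmic equivalence is possible.

## Appendix A: Proof of Theorem 1

Fix the matrix. The sets $S_r$ of SH are then fixed and do not depend on the labels.

**A good event.** We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). It states that the empirical distribution function of $m$ independent uniform variables deviates from the identity by more than $\gamma$, in supremum norm, with probability at most $2e^{-2m\gamma^2}$.

Let $\mathcal E$ be the event that, for every $r\le R-\ell$, the labels of $S_r$ and the labels of $S_{r+1}$ each have deviation at most $\gamma_r$. Both sets have at least $x_r/2$ elements, so

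$$
\mathbb P(\mathcal E^c)\le4\sum_{i\ge\ell}e^{-2^{i/2}}\le8e^{-2^{\ell/2}}\le\delta.
$$

We show by induction that, on $\mathcal E$, no batch exceeds $b$ pulls and the following invariant holds:

> For every round $r'$, each $j\in S_{r'}$ with $r'+U_j\le\tau$ has at least $N_{r'}$ pulls.

It is vacuous at $\tau=0$. Since $x_r\ge2^{27}$ inside the loop, we have $12\gamma_r\le1/8$ and hence $g\ge1/8$.

**The invariant is preserved.** At $\tau=r+\theta$, all rounds before $r$ are complete, so $S_r$ is known. The arms of $D$ have completed round $r$, so $D^*$ can be computed.

The set $D\cap S_{r+1}$ consists of the best arms of $D$. On $\mathcal E$, its size is within $\gamma_rx_{r+1}$ of $\theta x_{r+1}$. Hence $D^*$ contains it, together with at most $2\gamma_rx_{r+1}$ further arms. The batch therefore serves every arm of $S_{r+1}$ and every unfinished arm of $S_r$. This gives the invariant at $\tau+g$.

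**The batch fits.** Let $d(u)$ count the integers $i$ with $\tau<i+u\le\tau+g$. Put $f(u)=2^{d(u)}-1$ and $q=\lfloor g\rfloor$. On $(0,1]$, the function $d$ takes values in $\{q,q+1\}$ and has mean $g$. Thus

$$
\int_0^1f=\phi(g),\qquad 0\le f\le2^{q+1}.
$$

The integers counted by $d(u)$ start at $r$ if $u>\theta$, and at $r+1$ otherwise. So an arm of $S_r\setminus D$ needs at most $J_rf(U_j)$ pulls, and an arm of $D^*$ needs at most $J_{r+1}f(U_j)$.

On each of $(0,\theta]$ and $(\theta,1]$, the function $f$ is nonincreasing, so its superlevel sets there are intervals. On $\mathcal E$, the fraction of the labels of $S_r$, or of $S_{r+1}$, in an interval exceeds the length of that interval by at most $2\gamma_r$. Integrating over levels, and adding the further arms of $D^*$, gives

$$
\sum_{j\in S_r\setminus D}f(U_j)\le x_r\Bigl(\int_\theta^1f+2\gamma_r2^{q+1}\Bigr),\qquad
\sum_{j\in D^*}f(U_j)\le x_{r+1}\Bigl(\int_0^\theta f+4\gamma_r2^{q+1}\Bigr).
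$$

Since $x_rJ_r=x_{r+1}J_{r+1}=W$, the batch has at most $W(\phi(g)+12\gamma_r2^q)$ pulls. The slope of $\phi$ to the right of $g$ is at least $2^q$, so this is at most $W\phi(g+12\gamma_r)=W\phi(k)\le b$.

On $\mathcal E$, step 3 therefore completes the run of SH and returns its arm.

**Number of batches.** As $g\ge1/8$, each value of $r$ occurs in at most 8 iterations. The margins thus slow the clock by at most $96\sum_{i\ge27}2^{-i/4}<6$ in total. If there are $m\ge1$ iterations, the clock before the last one satisfies

$$
(m-1)k-6\le\tau<R-\ell+1,
$$

so $m\le R/k+1$. At most $\ell-1$ rounds remain after the loop, and each needs at most $W\le4b$ pulls. The total is at most $R/k+4\ell$ batches. $\square$

## Appendix B: Proof of Lemma 1

If $j^*$ is eliminated in round $r$, then all $x_{r+1}$ survivors have the maximal score $N_r$. In that case $Z_r\ge x_{r+1}$, and SH eventually returns one of the arms counted by $Z_r$.

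Fix $r$ and write $x=x_{r+1}$. Since $N_r\ge J$,

$$
\frac{h}{h+N_r}\le\frac{1-\epsilon}{1-\epsilon/2}\cdot\frac{J}{J+N_r}\le e^{-\epsilon/2}\frac{J}{J+N_r}.
$$

Also $N_r\ge J_r=W/(2x)$. By (1) and (2), the binomial variable $Z_r$ has mean at most $xe^{-u}$, where $u=\epsilon/2+K/(2x)$. With $\psi(u)=u-1+e^{-u}$, we obtain

$$
\mathbb E\,e^{u(Z_r-x)}\le\exp\bigl(xe^{-u}(e^u-1)-ux\bigr)=e^{-x\psi(u)}.
$$

The function $\psi$ is convex. For $\epsilon\le1/2$, it satisfies $\psi(\epsilon/2)\ge\epsilon^2/10$ and $\psi'(\epsilon/2)\ge\epsilon/3$. Therefore

$$
x\psi(u)\ge\frac{\epsilon^2x}{10}+\frac1{6\epsilon}.
$$

As $Z_r\mathbf 1\{Z_r\ge x\}\le(x+1/u)e^{u(Z_r-x)}$, it follows that

$$
\mathbb P(Z_r\ge x)\le\mathbb E\bigl[Z_r\mathbf 1\{Z_r\ge x\}\bigr]\le\Bigl(x+\frac2\epsilon\Bigr)e^{-\epsilon^2x/10-1/(6\epsilon)}.
$$

Condition on $j^*$ and on the set of arms counted by $Z_r$. By independence across arms, each counted arm has expected gap

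$$
1-\frac{s(N_r+1)}{s(N_r)}\le\frac KW+\frac1{N_r}\le\frac{K+2x}{W}.
$$

When $j^*$ is eliminated in round $r$, the gap of the returned arm is at most the sum of the gaps of the counted arms. This round thus contributes at most $\frac{K+2x}{W}\mathbb E[Z_r\mathbf 1\{Z_r\ge x\}]$ to the simple regret.

Different rounds have different values of $x$. Both claims therefore hold with

$$
\eta=e^{-1/(6\epsilon)}\sum_{x\ge1}\Bigl(x+\frac2\epsilon\Bigr)(\epsilon^{-2}+2x)\,e^{-\epsilon^2x/10}=O\bigl(\epsilon^{-6}e^{-1/(6\epsilon)}\bigr).\qquad\square
$$

## Appendix C: Proof of Lemma 2

Let $\mathbb P_j$ be the law given $j^*=j$. Under $\mathbb P_0$, draw all $n$ rows independently from the common law.

Fix $j$, the seed, and all rows other than $j$. Run the algorithm with row $j$ equal to all ones, and let $a_t$ be the count of arm $j$ after $t$ batches. If it stops early, treat the remaining batches as empty.

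Now draw row $j$ from the common law instead. With probability $s(a_{t-1})$, its first $a_{t-1}$ entries are ones. In that case the first $t$ batches are chosen as before, and arm $j$ receives $a_t-a_{t-1}$ pulls in batch $t$. Averaging over the seed and the other rows gives

$$
\mathbb E_0[\text{pulls of }j]\ \ge\ \mathbb E_j\sum_{t=1}^Bs(a_{t-1})(a_t-a_{t-1})\ \ge\ C\,\mathbb P_j(a_B\ge M).
$$

The last step holds because truncating the $a_t$ at $M$ cannot increase the sum.

Likewise, with probability $s(a_B)$ the whole run is unchanged. Since $s$ is nonincreasing,

$$
\mathbb P_0(\hat\jmath=j)\ \ge\ s(M)\,\mathbb P_j(\hat\jmath=j,\ a_B<M).
$$

Together, these inequalities give

$$
\mathbb P_j(\hat\jmath=j)\le\frac{\mathbb E_0[\text{pulls of }j]}{C}+\frac{\mathbb P_0(\hat\jmath=j)}{s(M)}.
$$

Summed over $j$, the two numerators are at most $T'$ and $1$, respectively. Dividing by $n$ proves the lemma. $\square$

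## Appendix D: Proof of Lemma 3

If no entry read on $X$ is replaced, the two runs coincide. Otherwise, consider the first round in which the run on $Y$ reads a replaced entry.

Subtract $\frac12$ from all rewards. After $N\le T$ pulls, an arm that has shown no replaced entry has a score in $[-N\sigma,N\sigma]$. An arm $j\ne w$ that has shown one has a score of at least $2T\sigma-(N-1)\sigma>N\sigma$. If $w$ has shown one, its score is below $-N\sigma$.

Suppose that some arm $j\ne w$ shows a replaced entry in this round. Then the leader of the round is such an arm, and it survives. By induction, the same is true in every later round, so the winner is not $w$.

If only $w$ shows a replaced entry in this round, it ranks last and is eliminated. In both cases, SH does not return $w$ on $Y$. $\square$
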